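# Fully Dynamic k-Center Clustering When the Adversary Sees the Centers: The Optimal Expected Ratio Is Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chan, Guerquin and Sozio maintain a $(2+\epsilon)$-approximate $k$-center clustering under insertions and deletions, on the condition that their random choices stay hidden from the adversary. Those random choices are the centers themselves, so publishing the solution reveals them. The best ratio known for fast algorithms in general metrics without this condition is $4+\epsilon$.

We ask how good a published solution can be on average, and show that the answer is exactly 3. We give an algorithm with expected approximation ratio $3+\epsilon$ at every step and $\tilde O(k^3/\epsilon^2)$ expected amortized update time, against an adversary that sees all past random choices. Its ratio is also at most $4+\epsilon$ with high probability, and each individual point is within $2+\epsilon$ times the optimal radius of a center with probability at least $1-\epsilon/k$. Conversely, already for $k=3$, expected ratio $3-\epsilon$ requires $\Omega(N^{1/3})$ distance evaluations per update on $N$ points. The lower bound is unconditional, the metric is fixed in advance, and the adversary adapts only by deleting published centers.

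## 1 INTRODUCTION

A service that clusters photographs, posts or trajectories often displays one representative of each cluster. Displayed items are more likely to be flagged, and their owners are more likely to ask for their removal. Content moderation and the right to be forgotten, which motivated the fully dynamic model of Chan, Guerquin and Sozio [8], therefore produce deletions that depend on the clustering.

The algorithm of [8] rests on one invariant: a point whose deletion would be expensive is unlikely to be a center. This gives no protection once the centers are visible. An adversary that always deletes the first center forces a complete re-clustering at every step. Later algorithms [1, 7] withstand such an adversary by doubling the radius of each cluster, so that a deleted center can be replaced with a neighbor. Their ratio is $4+\epsilon$.

In this work we maintain a *distribution* over sets of centers, and publish a fresh sample after each update. There is no time to check that the sample covers every point. We can nevertheless ensure that each fixed point is very likely to be within $(2+\epsilon)\mathrm{OPT}$ of it. This applies in particular to the $k$ optimal centers, although the algorithm does not know which points they are. When all of them are covered, every point is within $(3+\epsilon)\mathrm{OPT}$.

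More precisely, for any $\theta\in(0,1/2]$ our algorithm has expected amortized update time $\tilde O(k^2/(\epsilon\theta))$, and at every step:

- each point is within $(2+\epsilon)\mathrm{OPT}$ of a center with probability at least $1-\theta$;
- the solution is a $(3+\epsilon)$-approximation with probability at least $1-k\theta$;
- the solution is a $(4+\epsilon)$-approximation with high probability.

Suitable choices of $\theta$ give expected ratio $3+\epsilon$, and ratio $3+\epsilon$ on all but an arbitrarily small fraction of the steps.

We also prove that 3 cannot be improved. An algorithm that makes $o(N^{1/3})$ distance evaluations per update can be forced, at some step, to have ratio 3 with probability close to 1. The hard instances exist for $k=3$ and have distances in $\{1,2,3\}$. For these parameters, the algorithm of [8] achieves $2+\epsilon$ in constant expected amortized time as long as its choices are hidden.

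Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes the algorithm, which is analyzed in Section 5. Section 6 proves the lower bound, and Section 7 lists some open questions.

## 2 RELATED WORK

The static problem has classical 2-approximations [10, 13]. Against an oblivious adversary, Bateni et al. [2] improved the update time of [8] from $\tilde O(k^2/\epsilon)$ to $\tilde O(k/\epsilon)$.

The closest results to ours concern adaptive adversaries. Biabani et al. [7], whose algorithm also handles outliers, obtain ratio $4+\epsilon$ in $\tilde O(k^6)$ time. Banihashem et al. [1] reduce the dependence on $k$ to $k^{2.5}$, in a result stated for Euclidean space. Grilnberger and Skarlatos [11], building on [5], obtain a constant ratio with $\tilde O(k)$ worst-case time and a constant number of center changes per update. Table 1 compares these results with ours. Unlike [11], we may change all centers at every step. Unlike [8], we find the cluster of a point in $O(k)$ time rather than $O(1)$.

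| | approximation | update time | adversary |
|---|---|---|---|
| [8] | $2+\epsilon$ | $\tilde O(k^2)$ | oblivious |
| [2] | $2+\epsilon$ | $\tilde O(k)$ | oblivious |
| [11] | $O(1)$ | $\tilde O(k)$ | adaptive |
| [7] | $4+\epsilon$ | $\tilde O(k^6)$ | adaptive |
| [1], Euclidean | $4+\epsilon$ | $\tilde O(k^{2.5})\cdot$ dimension | adaptive |
| Theorem 5.7, $\theta=1/2$ | $4+\epsilon$ | $\tilde O(k^2)$ | adaptive |
| Corollary 5.8 | $4+\epsilon$, and $3+\epsilon$ in expectation | $\tilde O(k^3)$ | adaptive |
| Theorem 6.4 | $3-\epsilon$ in expectation | $\Omega(N^{1/3})$ | adaptive |

**Table 1:** Bounds for constant $\epsilon$. Against adaptive adversaries, ratios hold with high probability unless marked otherwise.

Bateni et al. [2] prove lower bounds against a *metric-adaptive* adversary, which decides each distance only when it is queried. They distinguish this from the model with a fixed metric, which is the one studied here. Separations between oblivious and adaptive adversaries for other problems appear in [3] and, under fine-grained hypotheses, in [4].

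We borrow several ingredients. The threshold greedy algorithm is from [13], and its use with random centers is from [8]. Geometrically shrinking levels come from Mettu and Plaxton [14], and their periodic rebuilding from [6]. Lemma 5.1 is a standard sampling argument in the spirit of [9]. Probabilistic guarantees for individual points were studied for static clustering in [12]. The new algorithmic step is to maintain such a guarantee under adaptive updates and apply it to the unknown optimal centers.

## 3 NOTATION AND DEFINITIONS

**Definition 3.1 (k-Center Clustering).** For a finite set $X$ in a metric space and $C\subseteq X$, let $\mathrm{cost}(C)=\max_{x\in X}d(x,C)$, where $d(x,C)=\min_{c\in C}d(x,c)$ and $d(x,\emptyset)=\infty$. We write $\mathrm{OPT}$ for the minimum cost of a set $C\subseteq X$ with $|C|\le k$.

**Adversarial Model.** The metric space is fixed before the execution, and the set $X$ of *current* points starts empty. In step $t$ the adversary inserts or deletes a point. The algorithm then publishes a set $C^t$ of at most $k$ current points. The adversary knows all random bits used in earlier steps, but no future ones.

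As in [2], the algorithm may query the distance between any two points inserted so far, including deleted ones. A query takes constant time. A reinserted point is treated as a new copy.

We assume that $|X|\le N$, and that distances between distinct points lie in a known range $[d_{\min},d_{\max}]$ with $\delta:=d_{\max}/d_{\min}\ge2$. When $|X|\le k$ our algorithm publishes $X$, and we define its ratio to be $\rho^t=1$. Otherwise $\mathrm{OPT}\ge d_{\min}$, and $\rho^t=\mathrm{cost}(C^t)/\mathrm{OPT}$.

The algorithm takes parameters $0<\epsilon\le1$ and $0<\zeta\le\theta\le1/2$. The notation $\tilde O$ hides factors polylogarithmic in $N$, $\delta$, $1/\epsilon$ and $1/\zeta$. Logarithms are in base 2.

## 4 ALGORITHM

We begin with the static procedure underlying [8]. Fix a guess $\beta$ for the optimal radius. Given a sequence $\sigma$ of points, $\mathrm{Greedy}(\sigma)$ scans $\sigma$ and keeps each point that is at distance greater than $2\beta$ from all points kept before. It returns the kept points. If it keeps $k+1$ points, it stops and is said to *overflow*. An overflow consisting of current points proves that $\mathrm{OPT}>\beta$, since two of these points share an optimal center.

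We say that a set $D$ *misses* a point $x$ if $|D|\le k$ and $d(x,D)>2\beta$. Two facts follow from the definitions.

- **(G1)** An element of $\sigma$ is kept exactly when the set kept before it misses it.
- **(G2)** If $\mathrm{Greedy}(\sigma)$ misses $x$, so does $\mathrm{Greedy}(\sigma')$ for every prefix $\sigma'$ of $\sigma$.

Suppose we apply Greedy to a short random sequence. An *average* point is then rarely missed, but we need this for *every* point. We therefore perform some test runs and declare a point settled if none of them misses it. The other points pass to a new level, from which further samples are drawn.

Deletions could invalidate the tests. We avoid this by leaving deleted points in the distribution and discarding any run that keeps one. This works only if no point is kept too often. To ensure that, we double the sample size in stages, and let a point take part in the next stage only if its probability of being missed is below a threshold that halves each time. The two factors cancel, which restores the invariant of [8]: a point is kept with probability at most inversely proportional to the size of its level. The invariant now describes future random choices, so it does not matter what the adversary has seen.

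### 4.1 Data Structure

Let $\alpha=1+\epsilon/4$ and $\beta_j=\alpha^jd_{\min}$. Let $g=O(\epsilon^{-1}\log\delta)$ be the least integer with $\beta_g\ge d_{\max}$, and put $\Gamma=\{\beta_0,\dots,\beta_{g-1}\}$. We use the logarithmic quantities

$$q=\lceil\log(g+1)\rceil,\quad L=\lceil\log N\rceil+1,\quad J=\Big\lceil\log\frac{4q}{\theta}\Big\rceil,\quad \lambda=\Big\lceil\log\frac{4gLJN^2}{\zeta}\Big\rceil,$$

and the sizes

$$a=16J\lambda(k+1),\qquad M=4aJL,\qquad K=2^JM.$$

Note that $J\ge3$, $2^J=\tilde O(1/\theta)$ and $M=\tilde O(k)$.

A *block* is a pair $(W,s)$, where $W$ is a nonempty set of points and $s$ is a positive integer. A *plan* $\Pi$ is a list of blocks. A *run* of $\Pi$ draws $s$ independent uniform points from $W$ for each block $(W,s)$ in order, and applies Greedy to the whole sequence. We write $\mathrm{miss}_\Pi(x)$ for the probability that a run misses $x$.

For each $\beta\in\Gamma$ we store a *buffer* $B$ of current points and a list of *levels* $0,\dots,h-1$, both initially empty. Level $i$ consists of:

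- the set $U_i$ from which it was built;
- $J$ blocks, whose sets are contained in $U_i$;
- a set $A_i\subseteq U_i$ of *settled* points;
- its *age*, which is the number of updates since it was built.

The sets and blocks of a level never change, even when their points are deleted. The plan $\Pi$ of the data structure lists the blocks of all levels in order.

### 4.2 Insertions and Deletions

An inserted point is added to $B$. A deleted point is marked as deleted, and is removed from $B$ if it is there. In both cases we continue as follows.

1. Increase the age of every level by one.
2. If some level $i$ has age at least $|U_i|/M$, take the smallest such $i$. We say that this level *expires*. Move the current points of $A_i,\dots,A_{h-1}$ to $B$, and discard levels $i,\dots,h-1$.
3. While $|B|\ge K$, call BuildLevel$(B)$ and remove the newly settled points from $B$.

**Algorithm 1: Building a level**

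```
procedure BuildLevel(U)
  repeat
    Π' ← Π;  W_0 ← U
    for j = 0, ..., J−1
      append the block (W_j, a·2^j) to Π'
      perform λ·2^(j+1) independent runs of Π'
      W_(j+1) ← the points of W_j that none of these runs misses
      if |W_(j+1)| < 3|U|/4 then abandon this attempt
  until an attempt is completed
  add a level with set U, the J new blocks, settled set W_J and age 0
```

### 4.3 Drawing the Centers

A *full run* is a run of $\Pi$ with all points of $B$ appended to the sequence. It is *clean* if every point it keeps is current.

**Algorithm 2: Drawing centers for one guess**

```
procedure Draw(β)
  perform λ+J independent full runs
  if some clean run overflows then return REJECT
  σ ← the points kept by the clean runs, listed run by run,
      followed by an arbitrary current point
  C ← Greedy(σ)
  if C overflows then return REJECT else return C
```

Every rejection is caused by an overflow of current points, so it proves that $\mathrm{OPT}>\beta$.

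### 4.4 Putting the Pieces Together

In each step we update the data structures for all $\beta\in\Gamma$. If $|X|>k$, we then perform a binary search. Initially $lo=-1$, $hi=g$, and $C$ consists of one arbitrary current point. While $hi-lo>1$, we call Draw$(\beta_j)$ for $j=\lfloor(lo+hi)/2\rfloor$. If it rejects, we set $lo=j$. Otherwise we set $hi=j$ and replace $C$ with the returned set. Finally we publish $C$.

The search makes at most $q$ calls. The inequality $\mathrm{OPT}>\beta_{lo}$ holds throughout, so at the end we always have

$$\beta_{hi}<(1+\epsilon/4)\,\mathrm{OPT}.\tag{1}$$

## 5 ANALYSIS

Section 5.1 considers the construction of one level, during which the adversary does not act. Section 5.2 treats arbitrary adaptive updates. Lemmas 5.1–5.6 concern a fixed guess $\beta$.

### 5.1 Warmup: A Single Level

**Lemma 5.1.** *If the last block of a plan $\Pi$ is $(W,s)$, then the average of $\mathrm{miss}_\Pi(x)$ over $x\in W$ is at most $(k+1)/s$.*

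*Proof.* Let $\mu$ be this average. Each draw of the last block is uniform in $W$ and independent of the preceding draws. By (G1) and (G2), it is kept with probability at least $\mu$. At most $k+1$ points are kept, so $s\mu\le k+1$. □

Consider a level with sets $W_0\supseteq\dots\supseteq W_J$. Let $\Pi_j$ be the plan formed by all earlier levels and the first $j$ blocks of this level. We call the level *sound* if

$$\mathrm{miss}_{\Pi_j}(x)\le2^{-j}\qquad\text{for all }0\le j\le J\text{ and }x\in W_j.\tag{2}$$

A level is discarded whenever an earlier one is. Hence the plans $\Pi_j$, and with them soundness, do not change during its lifetime.

**Lemma 5.2.** *Condition on any history before a call to BuildLevel. The call makes at most two attempts in expectation, and its level is unsound with probability at most $2JNe^{-\lambda}$.*

*Proof.* Suppose an attempt reaches stage $j$, and condition on $W_0,\dots,W_j$. By Lemma 5.1 and a union bound over the test runs,

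$$\mathbb E\,|W_j\setminus W_{j+1}|\le|W_j|\cdot\lambda2^{j+1}\cdot\frac{k+1}{a2^j}\le\frac{|U|}{8J}.$$

The attempt therefore loses at most $|U|/8$ points in expectation. It is abandoned only if it loses more than $|U|/4$. By Markov's inequality, this has probability at most $1/2$.

Condition (2) is trivial for $j=0$. A point $x\in W_j$ with $\mathrm{miss}_{\Pi_{j+1}}(x)>2^{-(j+1)}$ enters $W_{j+1}$ with probability at most

$$\big(1-2^{-(j+1)}\big)^{\lambda2^{j+1}}\le e^{-\lambda}.$$

Thus each attempt violates (2) with probability at most $JNe^{-\lambda}$. The $r$-th attempt takes place with probability at most $2^{1-r}$, and summing over $r$ gives the claim. □

### 5.2 Adaptive Insertions and Deletions

**Lemma 5.3 (Invariants).** *After each update, the sets $B$ and $A_i\cap X$ for $0\le i<h$ partition $X$, we have $|B|<K$, and level $i$ has age less than $|U_i|/M$. At all times, $|U_{i+1}|\le|U_i|/2$ and $h\le L$.*

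*Proof.* The first three statements are enforced by Section 4.2. When level $i+1$ is built, the buffer consists of the current points outside $A_0,\dots,A_i$. Each of them lies in $U_i\setminus A_i$ or was inserted after level $i$ was built. Hence

$$|U_{i+1}|\le|U_i|/4+|U_i|/M\le|U_i|/2.$$

Since $|U_0|\le N$, there are at most $L$ levels. □

**Lemma 5.4 (Most Runs Are Clean).** *If all levels are sound, a full run is clean with probability at least $2/3$.*

*Proof.* Fix a level $i$, its block $(W_j,a2^j)$, and a point $y\in W_j$. A given draw of this block equals $y$ with probability $1/|W_j|$, independently of the preceding draws. By (G1), (G2) and (2), it is then kept with probability at most $2^{-j}$. So the block contributes $y$ as a kept point with probability at most

$$a2^j\cdot\frac{1}{|W_j|}\cdot2^{-j}\le\frac{4a}{3|U_i|}.$$

All points of $U_i$ were current when the level was built, so fewer than $|U_i|/M$ of them are deleted. The buffer contains no deleted point. Summing over the deleted points of each of the at most $JL$ blocks, the run fails to be clean with probability at most $4aJL/(3M)=1/3$. □

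**Lemma 5.5 (Covering a Fixed Point).** *Suppose all levels are sound, and fix $x\in X$. Then Draw$(\beta)$ returns a set $C$ with $d(x,C)>2\beta$ with probability at most $2^{1-J}$. It returns a set $C$ with $d(x,C)>4\beta$ with probability at most $2^{-\lambda}$.*

*Proof.* A full run misses $x$ with probability at most $2^{-J}$. Indeed, it never misses a point of $B$, and for $x\in A_i$ the bound follows from (2) and (G2).

Suppose a set $C$ is returned. Then no clean run overflows, and $C$ contains all points kept by the first clean run, if there is one. Thus $d(x,C)>2\beta$ implies that no run is clean or that the first clean run misses $x$. By Lemma 5.4 and independence, this has probability at most

$$3^{-(\lambda+J)}+\sum_{r\ge0}3^{-r}\,2^{-J}\le2^{1-J}.$$

Every point kept by any clean run is within $2\beta$ of $C$. Thus $d(x,C)>4\beta$ implies that every run either is not clean or misses $x$. As $J\ge3$, this has probability at most $(1/3+1/8)^{\lambda+J}\le2^{-\lambda}$. □

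**Lemma 5.6 (Amortized Cost).** *Maintaining the data structure for $\beta$ through $T$ updates takes expected time $\tilde O(k^2T/\theta)$. A call to Draw takes time $\tilde O(k^2/\theta)$.*

*Proof.* A plan makes at most $La2^J\le K$ draws, and $|B|<K$ whenever Draw is called. Hence a run or a full run takes time $O(kK)=\tilde O(k^2/\theta)$. This proves the second claim.

BuildLevel$(U)$ is called only when $|U|\ge K$. Performing a test run and finding the points it misses therefore takes time $O(k|U|)$. By Lemma 5.2, the call takes expected time $O(\lambda2^Jk|U|)$, conditioned on any history.

It remains to bound the sum of $|U|$ over all levels ever built. When level $i$ expires, the discarded levels have total size at most $2|U_i|$, which is at most $2M$ times the age of level $i$. For a fixed index $i$, the ages at expiry sum to at most $T$. The levels that survive to the end have total size at most $2|U_0|\le2T$. So the sum is at most $2(ML+1)T$ in every execution.

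The expected construction time is therefore $O(\lambda2^JkMLT)=\tilde O(k^2T/\theta)$. This also pays for updating ages and moving points to the buffer. □

**Theorem 5.7.** *Against any adaptive adversary, the algorithm processes $T$ updates in expected time $\tilde O(k^2T/(\epsilon\theta))$ and uses $\tilde O(N/\epsilon)$ space. At every step $t$:*

*(a) For any current point $x$, which may depend on everything preceding the binary search of step $t$, we have $\Pr[d(x,C^t)>(2+\epsilon)\mathrm{OPT}]\le\theta$.*

*(b) $\Pr[\rho^t>3+\epsilon]\le k\theta$.*

*(c) $\Pr[\rho^t>4+\epsilon]\le\zeta$.*

*Proof.* The time and space bounds follow from Lemmas 5.6 and 5.3, since there are $g$ guesses.

Let $G_t$ be the event that all levels of all guesses are sound after the data structures are updated in step $t$. These levels were built in the last $N$ steps, and each step builds at most $gL$ levels. By Lemma 5.2,

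$$\Pr[\overline{G_t}]\le NgL\cdot2JNe^{-\lambda}\le\zeta/2.$$

Condition on any history up to the binary search for which $G_t$ holds. We may assume $|X|>k$. We prove (a), (b) and (c) under this conditioning with the bounds $\theta/2$, $k\theta/2$ and $\zeta/2$. The theorem then follows from $\zeta\le\theta$.

The published set is either the result of Draw$(\beta_{hi})$ or the initial single point. In the latter case its cost is at most $d_{\max}\le\beta_{hi}$. Each of the at most $q$ calls to Draw uses fresh randomness. By Lemma 5.5,

$$\Pr[d(x,C^t)>2\beta_{hi}]\le q2^{1-J}\le\theta/2,\qquad \Pr[\mathrm{cost}(C^t)>4\beta_{hi}]\le qN2^{-\lambda}\le\zeta/2,$$

where we used $q\le g$. Together with (1), this proves (a) and (c).

For (b), the conditioning determines $X$, so we can fix an optimal set $O\subseteq X$. By (a) and a union bound, all points of $O$ are within $(2+\epsilon)\mathrm{OPT}$ of $C^t$, except with probability $k\theta/2$. Every current point is within $\mathrm{OPT}$ of $O$, and the triangle inequality finishes the proof. □

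**Corollary 5.8.** *Against any adaptive adversary, one can guarantee $\mathbb E[\rho^t]\le3+\epsilon$ at every step, with expected amortized update time $\tilde O(k^3/\epsilon^2)$.*

*Proof.* Use Theorem 5.7 with $\epsilon/2$ in place of $\epsilon$, with $\theta=\epsilon/(4k)$, and with any $\zeta\le\theta/\delta$. The published set is nonempty, so $\rho^t\le\delta$ always. By (b) and (c),

$$\mathbb E[\rho^t]\le3+\epsilon/2+k\theta+\delta\zeta\le3+\epsilon.\qquad\square$$

**High Probability Statements.** The adversary cannot prolong an unlucky outcome, because the centers are drawn anew in the next step. Consequently, the fraction of bad steps is small with high probability.

**Theorem 5.9.** *Let $0<\eta\le1/2$ and $\theta=\eta/k$, so that the expected amortized update time is $\tilde O(k^3/(\epsilon\eta))$. With probability at least $1-e^{-\eta T/6}-\zeta T$, the first $T$ published sets are all $(4+\epsilon)$-approximate, and all but at most $\eta T$ of them are $(3+\epsilon)$-approximate.*

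*Proof.* Let $Z_t$ indicate that $G_t$ holds and $\rho^t>3+\epsilon$. The proof of Theorem 5.7 gives $\Pr[Z_t=1\mid Z_1,\dots,Z_{t-1}]\le\eta/2$. By induction, $\mathbb E[2^{Z_1+\dots+Z_T}]\le(1+\eta/2)^T$. Markov's inequality yields

$$\Pr[Z_1+\dots+Z_T\ge\eta T]\le e^{\eta T/2}\,2^{-\eta T}\le e^{-\eta T/6}.$$

The same proof shows that, for each $t$, the probability that $G_t$ fails or $\rho^t>4+\epsilon$ is at most $\zeta$. A union bound completes the proof. □

## 6 LOWER BOUND

We now show that covering the optimal centers, and paying one more radius for the other points, is the best a fast algorithm can do.

**Intuition.** A batch of points consists of two clusters, one common and one rare. Almost all distances in the batch are 2, but a few pairs across the clusters are at distance 3. To achieve cost 2, the algorithm essentially has to publish a rare point. Such a point is expensive to identify, and the adversary deletes it as soon as it is published. The two optimal centers would reveal the clusters, so we hide them among many old points.

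### 6.1 The Instance

Fix a constant $0<\phi\le1/9$. Let $N$ be sufficiently large in terms of $\phi$, and let $3\le k\le N/4$. Set

$$n=\lfloor N/2\rfloor,\quad m=\lceil N^{2/3}\rceil,\quad H=\lceil N/m\rceil,\quad w=\lfloor\phi m/8\rfloor,\quad p=\frac{2}{\phi\sqrt m}.$$

The space consists of a set $I$ of $k-3$ points, a set $Y$ of $n$ points, and, for each *round* $j=1,\dots,H$, a point $z_j$ and a set $V_j$ of $m$ points. The following *secrets* are drawn independently for each round, before the execution.

- An ordered pair of distinct *hubs* $y_j,y'_j$ is chosen uniformly from $Y$.
- Each point of $V_j$ is independently *rare* with probability $\phi$, and otherwise *common*.
- Each pair of a rare and a common point of $V_j$ is independently *far* with probability $p$.

The distances between distinct points are as follows.

| distance | pairs |
|---|---|
| 1 | $y_j$ and a common point of $V_j$; $y'_j$ and a rare point of $V_j$; $z_j$ and a point of $Y\setminus\{y_j,y'_j\}$ |
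| 3 | far pairs; $z_j$ and a point of $V_j$; the remaining pairs in $Y\times V_j$; all pairs containing a point of $I$ |
| 2 | all other pairs |

**Lemma 6.1.** *These distances form a metric.*

*Proof.* The triangle inequality can fail only if two points at distance 3 are both at distance 1 from a third point. No point is at distance 1 from a point of $I$. Every other pair at distance 3 contains some $v\in V_j$, and the only point at distance 1 from $v$ is its hub. The other point of the pair is $z_j$, a point of $Y$, or a point of $V_j$ of the opposite type. None of these is at distance 1 from that hub. □

The adversary first inserts $I$ and $Y$. During round $j$, call a published set *proper* if it contains $I$ and meets $Y\cup\{z_j\}$. A proper set has at most two points in $V_j$ and at most three in $Y$. The round proceeds as follows, with all free choices made by a fixed rule that ignores the secrets.

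1. Insert $z_j$ and the points of $V_j$.
2. Repeat $w$ times: look at the published set $C$, and delete two points of $V_j$, including all of $C\cap V_j$ if $C$ is proper. Each step at which the adversary looks is a *checkpoint*.
3. Delete $z_j$ and the rest of $V_j$.

There are never more than $N$ current points. The checkpoints occur at fixed steps, and the number of updates is $T=|I|+n+2H(m+1)\le5Hm$.

At a checkpoint $\mathrm{OPT}=1$, as witnessed by $I\cup\{z_j,y_j,y'_j\}$. An improper set has cost 3, because either $z_j$ or a point of $I$ is at distance 3 from it.

### 6.2 Analysis of One Round

Consider an algorithm that makes at most $\tau T$ queries in expectation, where

$$\tau=\phi^4N^{1/3}/540.$$

In some round $j$, its expected number of queries is at most $5\tau m$. Fix this round, and write $V=V_j$ and $Q=5\tau m/\phi$.

We define a *simulation* of this round. It answers 3 to all queries in $Y\times V$ and 1 to all queries in $Y\times\{z_j\}$. It answers all other queries truthfully, and it stops when the algorithm is about to exceed $Q$ queries in the round. These answers come from the metric in which round $j$ has no hubs. In particular, the simulation is independent of $y_j$ and $y'_j$.

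Call a point of $V$ *exposed* if it belongs to a queried far pair, or to more than $1/(2p)$ queried pairs within $V$. For $1\le i\le w$ we define two events. Both require that the simulation reaches its $i$-th checkpoint with a proper set $C$.

- $E_i$: at that moment, $C\cap V$ contains an exposed point.
- $F_i$: at that moment, $C\cap V$ contains no exposed point, and every current point of $V$ is within distance 2 of $C\cap V$.

In the next two proofs we condition on the algorithm's random bits and the secrets of earlier rounds. The simulation is then determined by the answers to queries within $V$. We call these queries and answers the *transcript*.

**Lemma 6.2.** *We have $\sum_{i=1}^w\Pr[E_i]\le\phi w$.*

*Proof.* The sets $C\cap V$ at proper checkpoints are pairwise disjoint, because each is deleted before the next checkpoint. So the sum is at most the expected number of points that are ever exposed.

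Given all types and all previous answers, a newly queried pair is far with probability at most $p$. Far pairs therefore expose at most $2pQ$ points in expectation. At most $4pQ$ points belong to more than $1/(2p)$ queried pairs. Since $\sqrt m\ge N^{1/3}$ and $w\ge\phi m/9$, the total is at most

$$6pQ=\frac{60\tau\sqrt m}{\phi^2}\le\frac{\phi^2m}{9}\le\phi w.\qquad\square$$

**Lemma 6.3.** *For every $i$, we have $\Pr[F_i]\le6\phi$.*

*Proof.* Fix a transcript up to checkpoint $i$ for which $C$ is proper and $C\cap V$ has no exposed point. Given the types, the probability of this transcript is a product with one factor for each distinct queried pair.

Let $u\in C\cap V$, and condition also on the types of all other points. At most $1/(2p)$ queried pairs contain $u$, and none of them is far. Their factors multiply to at most 1 if $u$ is rare. If $u$ is common, each factor is at least $1-p$, so they multiply to at least $1/2$. By Bayes' rule, $u$ is rare with probability at most

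$$\frac{\phi}{\phi+(1-\phi)/2}\le2\phi.$$

As $|C\cap V|\le2$, the probability that $F_i$ holds and $C\cap V$ contains a rare point is at most $4\phi$.

By Chebyshev's inequality, for large $N$ the probability that $V$ has fewer than $\phi m/2$ rare points is at most $\phi$.

For the remaining case, condition on a transcript as above and on all types. Assume that there are at least $\phi m/2$ rare points and that all points of $C\cap V$ are common. At most $2w\le\phi m/4$ points of $V$ have been deleted. At most $1/p=\phi\sqrt m/2\le\phi m/8$ points of $V$ have been queried against $C\cap V$. This leaves at least $\phi m/8$ current rare points with no such query.

Under our conditioning, the unqueried rare–common pairs are still independently far with probability $p$. Each of these rare points is therefore far from all of $C\cap V$ with probability at least $p^2$, independently of the others. The event $F_i$ requires that none of them is, which has probability at most

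$$\exp(-p^2\phi m/8)=e^{-1/(2\phi)}\le\phi.$$

Adding the three bounds gives $6\phi$. □

**Theorem 6.4.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $N$ and all $3\le k\le N/4$. Suppose a randomized algorithm makes at most $cN^{1/3}T$ distance queries in expectation on any $T$ adaptive updates with at most $N$ current points. Then there are a fixed metric with distances in $\{1,2,3\}$, an adversary that sees only the published centers, and a step $t$ such that*

$$\Pr[\rho^t=3]\ge1-\gamma,\qquad\text{and hence}\qquad\mathbb E[\rho^t]\ge3-2\gamma.$$

*Proof.* Take $\phi=\gamma/9$ and $c=\phi^4/540$, and consider the round fixed above. We exclude two events.

- The real execution makes more than $Q$ queries in the round. By Markov's inequality, this has probability at most $\phi$.
- In the simulation, a hub of the round is queried against $V\cup\{z_j\}$, or belongs to a proper set at a checkpoint. At most $Q+3w$ points of $Y$ are involved in this way, and they are independent of the hubs. So this has probability at most $2(Q+3w)/n=\phi^3/27+o(1)\le\phi$.

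If neither event occurs, the simulation receives only true answers. It then coincides with the real execution through the whole round.

By Lemma 6.2, there is an index $i$ with $\Pr[E_i]\le\phi$. Let $t$ be the step of the $i$-th checkpoint. Suppose that neither excluded event occurs and that $\mathrm{cost}(C^t)<3$. Then $C^t$ is proper and contains no hub of the round, so all its points outside $V$ are at distance 3 from all of $V$. Every current point of $V$ must therefore be within distance 2 of $C^t\cap V$. Hence $E_i$ or $F_i$ holds, and Lemma 6.3 gives

$$\Pr[\rho^t<3]\le\phi+\phi+\phi+6\phi=\gamma.$$

This probability is taken over the secrets and the algorithm's random bits. By averaging, the same bound holds for some fixed choice of the secrets, that is, for a fixed metric. □

## 7 CONCLUSION AND FUTURE WORK

We determined what it costs to let the adversary see the centers. For $3\le k\le N^{o(1)}$ and polynomially bounded $\delta$, the infimum of the expected ratios achievable with $N^{o(1)}$ update time is exactly 3. The value is the same whether the adversary sees only the published centers or all past random bits.

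Several questions remain. Our lower bound does not cover $k=2$. Our algorithm needs time cubic in $k$ to reach $3+\epsilon$, and we do not know whether nearly linear time suffices, or whether this ratio is compatible with changing few centers per update. For ratios between 2 and 3, there is a gap between our $\Omega(N^{1/3})$ bound and the $O(kN)$ cost of recomputing from scratch.

## REFERENCES

[1] K. Banihashem, J. Giliberti, S. Goudarzi, M. Hajiaghayi, P. Jabbarzade, and M. Monemizadeh. Dynamic diameter in high-dimensions against adaptive adversary and beyond. arXiv:2511.01065, 2025.

[2] M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni, and A. Wiese. Optimal fully dynamic k-center clustering for adaptive and oblivious adversaries. In *SODA*, 2023.

[3] A. Beimel, H. Kaplan, Y. Mansour, K. Nissim, T. Saranurak, and U. Stemmer. Dynamic algorithms against an adaptive adversary: generic constructions and lower bounds. In *STOC*, 2022.

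[4] A. Bernstein, S. Bhattacharya, N. Fischer, P. Kiss, and T. Saranurak. Separations between oblivious and adaptive adversaries for natural dynamic graph problems. arXiv:2510.20341, 2025.

[5] S. Bhattacharya, M. Costa, E. Farokhnejad, S. Lattanzi, and N. Parotsidis. Almost optimal fully dynamic k-center clustering with recourse. In *ICML*, 2025.

[6] S. Bhattacharya, M. Costa, S. Lattanzi, and N. Parotsidis. Fully dynamic k-clustering in $\tilde O(k)$ update time. In *NeurIPS*, 2023.

[7] L. Biabani, A. Hennes, D. La Gordt Dillie, M. Monemizadeh, and M. Schmidt. Improved guarantees for fully dynamic k-center clustering with outliers in general metric spaces. In *NeurIPS*, 2024.

[8] T-H. H. Chan, A. Guerquin, and M. Sozio. Fully dynamic k-center clustering. In *WWW*, 2018.

[9] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

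[10] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

[11] M. Grilnberger and A. Skarlatos. Adaptive fully dynamic k-center clustering with (near-)optimal worst-case guarantees. arXiv:2604.01726, 2026.

[12] D. G. Harris, S. Li, T. Pensyl, A. Srinivasan, and K. Trinh. Approximation algorithms for stochastic clustering. *Journal of Machine Learning Research*, 20, 2019.

[13] D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM*, 33(3):533–550, 1986.

[14] R. R. Mettu and C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 56:35–60, 2004.
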